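# Robust Recovery in the Asymmetric Stochastic Block Model Without Knowing the Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

For two equal-sized communities of equal density, the semidefinite program of Hajek, Wu, and Xu (sym-SDP) is statistically optimal, tolerates a monotone adversary, and uses no model parameters. Gaudio and Prongpaophan showed that it loses optimality when the densities differ, because the line separating the two clouds of degree profiles then has a parameter-dependent slope. An adversary can make this slope impossible to learn. We show that it need not be learned: one nonlinear function of the degree profile separates the clouds for all feasible assortative parameters. This yields a parameter-free, polynomial-time algorithm that attains the exact recovery threshold, and the Chernoff–Hellinger error exponent below it, against every monotone adversary. For three equal communities, in contrast, we give two models that are each robustly recoverable but that no single estimator can handle.

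## 1 Introduction

In the stochastic block model (SBM) [11], vertices belong to hidden communities, and edges appear independently with probabilities determined by the communities of their endpoints. The information-theoretic (IT) threshold for recovering the communities exactly was found in [1, 16] for two symmetric communities, and by Abbe and Sandon [2] in general.

For two symmetric communities, sym-SDP has three attractive properties. It reaches the IT threshold [10]. It is *robust*: it keeps working when a monotone adversary adds edges inside communities and deletes edges between them [7, 10]. It is also *parameter-free*, since its only input is the graph.

Gaudio and Prongpaophan [8] showed that the first property is lost when the communities have different densities. In effect, sym-SDP ranks a vertex with $x$ neighbors on one side and $y$ on the other by $x-y$, whereas the likelihood weights $x$ and $y$ unequally. They propose an SDP with the correct weights built in, which requires the parameters. Without an adversary, these can be estimated. But an adversary can make the bulk of the graph look like a much easier model with any weights it likes, while leaving the hardest vertices untouched. We therefore ask:

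<center><i>Can one algorithm for the asymmetric SBM be optimal, robust, and parameter-free?</i></center>

We show that it can. The separating lines of all models on the IT threshold are tangent to a single family of curves, and these curves separate the communities as well as the lines do. They define a universal score that replaces $x-y$. We also show that the answer becomes negative for three communities, and for two communities whose sizes differ by one.

### 1.1 Further related work

Without an adversary, the IT threshold can be reached with unknown parameters [3], and the optimal error exponent was determined by Yun and Proutière [18]. Fei and Chen [6] proved that sym-SDP attains the optimal exponent robustly in the symmetric model. Our Theorem 2 gives the same guarantee for asymmetric models at logarithmic degree.

The closest work is that of Perry and Wein [17]. They give robust SDPs for the planted partition model when either the sizes or the probabilities are known, and they rule out robust recovery when both are unknown. They also propose a robust threshold for general block models, which for two communities equals the IT threshold. Our results confirm it for bisections and show that it can fail when the sizes differ by one.

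Liu and Moitra [14] handle monotone changes together with node corruptions, for equal densities and known parameters. They remark that guessing unknown parameters yields a list containing an accurate partition. The universal score is what allows us to select from such a list. At constant degree, monotone adversaries shift the weak recovery threshold [15], while nearly optimal accuracy survives a small fraction of edge corruptions [12].

**Notation.** We write $A$ for the adjacency matrix of the sampled graph $G$, and $H$ for both the observed graph and its adjacency matrix. The all-ones matrix is $\mathbf J$, the indicator vector of $W$ is $\mathbf 1_W$, and $e_G(S,T)$ counts edges between $S$ and $T$. Norms are Euclidean or spectral unless marked. Implied constants never depend on $n$ or on the adversary.

**Organization.** Section 2 states the results. Section 3 proves the positive results and Section 4 the negative ones. Section 5 contains a discussion.

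## 2 Model and Main Results

Let $(C_1,C_2)$ be a uniformly random bisection of $[n]$, with label vector $\sigma\in\{\pm1\}^n$ equal to $+1$ on $C_1$. Edges of $G$ appear independently, with probability $\alpha_i\log n/n$ inside $C_i$ and $\beta\log n/n$ across. We work with
$$\theta=(a_1,a_2,b)=(\alpha_1,\alpha_2,\beta)/2 .$$
Throughout, $\theta$ is *assortative*: $a_1,a_2\ge b>0$, and the three are not all equal.

A *monotone modification* $H$ of $G$ is obtained by adding any edges inside communities and deleting any edges between them. The adversary sees $G$ and $\sigma$. An estimator achieves *robust exact recovery* if, against every such adversary, it returns the planted partition with probability $1-o(1)$.

The Chernoff–Hellinger divergence is
$$\mathsf{IT}(\theta)=\max_{t\in[0,1]}g(t),\qquad g(t)=ta_1+(1-t)a_2+b-a_1^tb^{1-t}-b^ta_2^{1-t}.$$
Without an adversary, exact recovery is possible if $\mathsf{IT}>1$ and impossible if $\mathsf{IT}<1$ [2]. On input $H$, sym-SDP is
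$$\max\ \langle H,Y\rangle\quad\text{subject to}\quad Y\succeq0,\quad Y_{uu}=1,\quad\langle\mathbf J,Y\rangle=0.\tag{1}$$

The *degree profile* of a vertex $u$ is $d_u=(e_G(u,C_1),e_G(u,C_2))/\log n$. Put $h(x,\mu)=x\log(x/\mu)-x+\mu$ and
$$I_1(x,y)=h(x,a_1)+h(y,b),\qquad I_2(x,y)=h(x,b)+h(y,a_2).$$
A vertex of $C_i$ has profile $d$ with probability roughly $n^{-I_i(d)}$. Following [5, 8], we call the compact convex set $\mathcal C_i(\theta)=\{d\in[0,\infty)^2:I_i(d)\le1\}$ the *cloud* of $C_i$. The two clouds are disjoint exactly when $\mathsf{IT}>1$.

**Theorem 1 (universal score).** *There is a continuous function $\Phi:[0,\infty)^2\to\mathbb R$, nondecreasing in $x$ and nonincreasing in $y$, such that every assortative $\theta$ with $\mathsf{IT}(\theta)>1$ satisfies*
$$\min_{\mathcal C_1(\theta)}\Phi>\max_{\mathcal C_2(\theta)}\Phi .$$

**Theorem 2 (algorithm).** *There is a polynomial-time algorithm, whose only input is a graph, with the following property. Let $\theta$ be assortative and $0<\gamma<\mathsf{IT}(\theta)$. With probability $1-o(1)$ over $G$, on every monotone modification of $G$ the algorithm mislabels fewer than $n^{1-\gamma}$ vertices, up to a global sign. In particular, it achieves robust exact recovery whenever $\mathsf{IT}(\theta)>1$.*

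The exponent matches the optimal one for known parameters and no adversary, established in [18] for independent labels.

For three communities of size $n/3$, we write the edge probabilities as $3Q_{ij}\log n/n$. The matrix $Q$ is *strongly assortative* if every diagonal entry exceeds every off-diagonal entry.

**Theorem 3 (limits).**

*(a) Let $n$ be odd and $|C_2|=|C_1|+1$. If $\sqrt{\alpha_2}-\sqrt\beta<\sqrt2$, then robust exact recovery is impossible, however large $\alpha_1$ is and even if the parameters are known.*

*(b) For three equal communities, there are strongly assortative $Q,Q'$ such that robust exact recovery is possible under each, but no single estimator achieves it under both.*

Theorem 3 places no restriction on running time.

## 3 Proof of Theorems 1 and 2

### 3.1 Proof Overview

Call $\theta$ *critical* if $\mathsf{IT}(\theta)=1$. Its two clouds then touch at one point, and a universal score should have a level curve tangent to both of them there. The critical triples form a two-dimensional family, and we show that their contact points are all distinct. The required tangents therefore form a direction field in the plane. We take its integral curves as the level curves of $\Phi$.

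It remains to show that a curve tangent to a cloud does not enter it elsewhere. A cloud is determined by one boundary point and the normal at that point. Consequently, the Lagrange condition for minimizing $\Phi$ over a critical cloud holds only at the contact point.

The algorithm builds a list of bisections by guessing the separating line, and then compares them in pairs. Two bisections differ by exchanging sets $S$ and $T$ of equal size. To choose between them we only need to know which set has the larger score. We never need the value of $\Phi$ that divides the clouds, which does depend on $\theta$.

### 3.2 Main Proof

Let $\psi_i=\log(a_i/b)$. Then
$$I_2-I_1=\psi_1x-\psi_2y-(a_1-a_2).\tag{2}$$
The function $tI_1+(1-t)I_2$ has minimum $g(t)$, attained at $d(t)=(a_1^tb^{1-t},b^ta_2^{1-t})$, and $g'(t)=(I_1-I_2)(d(t))$. Since $g$ is strictly concave and vanishes at $0$ and $1$, it has a unique maximizer $t\in(0,1)$. We call the corresponding $d(t)$ the *contact point*. Thus
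$$I_1=I_2=\mathsf{IT}\text{ at the contact point},\qquad\max(I_1,I_2)\ge\mathsf{IT}\text{ everywhere}.\tag{3}$$
From the formula for $g$, the function $\mathsf{IT}$ is homogeneous of degree one, strictly increasing in $a_1$ and $a_2$, and strictly decreasing in $b$.

Define a band around the diagonal by
$$\Sigma=\{(x,y)\in(0,\infty)^2:h(\max(x,y),\min(x,y))\le1\}.$$

**Lemma 1.** *Each $d=(x,y)\in\Sigma$ is the contact point of exactly one critical triple $\theta(d)$, and $\theta(d)$ is locally Lipschitz in $d$. If $x\ge y$, then $a_1\ge a_2$. If moreover $h(x,y)=1$, then $a_2=b$.*

On $\Sigma$, let $\nu(d)=(\psi_2,\psi_1)/(\psi_1+\psi_2)$, computed from $\theta(d)$. On the rest of the open quadrant, let $\nu=(0,1)$ where $x>y$ and $\nu=(1,0)$ where $x<y$. A *leaf* is a maximal integral curve of $\nu$, together with its initial endpoint.

**Lemma 2.** *The leaves partition $[0,\infty)^2$, and each starts on an axis. Set $\Phi=x_0$ on the leaf starting at $(x_0,0)$ and $\Phi=-y_0$ on the leaf starting at $(0,y_0)$. Then:*

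1. *$\Phi$ is continuous, nondecreasing in $x$, nonincreasing in $y$, and strictly increasing in the direction $(1,-1)$.*
2. *$\Phi(y,x)=-\Phi(x,y)$.*
3. *$\Phi(x,y)\le x$, with equality if $x>y$ and $h(x,y)>1$.*

**Lemma 3.** *For critical $\theta$, the contact point is the unique minimizer of $\Phi$ on $\mathcal C_1(\theta)$ and the unique maximizer of $\Phi$ on $\mathcal C_2(\theta)$.*

*Proof of Theorem 1.* Let $\theta'=(a_1',a_2',b)$ be critical with contact point $d^*$, and let $a_i\ge a_i'$. We claim that
$$\min_{\mathcal C_1(\theta)}\Phi\ \ge\ \Phi(d^*)\ \ge\ \max_{\mathcal C_2(\theta)}\Phi,\tag{4}$$
and that the inequality for $\mathcal C_i$ is strict if $a_i>a_i'>b$.

By symmetry, consider $\mathcal C_1$. Put $k=a_1'/a_1\le1$ and take $(x,y)\in\mathcal C_1(\theta)$. Since $h(kx,a_1')=k\,h(x,a_1)$, the point $(kx,y)$ lies in $\mathcal C_1(\theta')$. Lemmas 2 and 3 give $\Phi(x,y)\ge\Phi(kx,y)\ge\Phi(d^*)$.

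Equality requires $(kx,y)=d^*$, and hence $k\,h(x,a_1)+h(y,b)=1$. If $k<1$, this forces $x=a_1$, so $d^*$ has first coordinate $a_1'$. That is impossible when $a_1'>b$, which proves the claim.

If $\mathsf{IT}(\theta)>1$, choose $\lambda\in(0,1)$ so that $a_i'=b+\lambda(a_i-b)$ gives a critical triple. At least one inequality in (4) is then strict. ∎

We now give the algorithm. Let $\delta=(\log n)^{-1/4}$, and let the integer $K\le\log n$ tend to infinity arbitrarily slowly. Each SDP is solved to a feasible point within additive error $1$ of the optimum. Distances between labelings are Hamming distances.

**Step 1.** Solve (1), and let $\tau_0$ be the sign vector of a leading eigenvector of the solution.

**Step 2.** For each triple $(w_+,w_-,\ell)$ of fractions $i/j$ with $1\le i,j\le K$, start from $\tau=\tau_0$ and repeat the following $\lceil\log_2n\rceil$ times. Solve
$$\max\ \Big\langle H-\frac{2\ell\log n}{n}\mathbf J,\ X\Big\rangle\quad\text{subject to}\quad X\succeq0,\quad X_{uu}=w_{\tau(u)}^2,\tag{5}$$
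and replace $\tau$ by $\operatorname{sign}(X\tau)$. Afterwards, flip as few labels as possible to obtain a bisection. Put it on the list if it is within distance $\delta n$ of $\tau_0$.

**Step 3.** For distinct $\tau,\tau'$ on the list, let $P,N,S,T$ be the sets on which $(\tau,\tau')$ equals $(+,+)$, $(-,-)$, $(+,-)$, $(-,+)$. Let $m=|S|=|T|$, and let $s$ be $1-\log m/\log n$ rounded up to a multiple of $1/K$. Write $\hat e(S,P)$ for the largest number of $S$–$P$ edges of $H$ that form a graph of maximum degree at most $K\log n$. Put
$$\hat d(S)=\frac{(\hat e(S,P),\hat e(S,N))}{m\log n},\qquad\hat d(T)=\frac{(\hat e(T,P),\hat e(T,N))}{m\log n}.$$
Say that $\tau$ *beats* $\tau'$ if
$$\Phi(\hat d(S)/s)-\Phi(\hat d(T)/s)>0.\tag{6}$$
The *radius* of $\tau$ is its largest distance to a list member that it does not beat, or $0$ if there is none. Output a member of least radius.

The two-valued encoding in (5) comes from [8], and iterated SDP refinement appears in [14]. Selection by least radius is Birgé's method [4].

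Let $\bar A$ be the block-constant matrix of edge probabilities, diagonal included. Call $G$ *typical* if it has the two properties in the next lemma.

**Lemma 4.** *With probability $1-o(1)$:*

*(T1) all degrees in $G$ are $O(\log n)$, and $\|A-\bar A\|=O(\sqrt{\log n})$;*

*(T2) for each $i$ and all $s\ge0$, at most $n^{1-s}\log^5n$ vertices $u\in C_i$ have $I_i(d_u)\ge s$.*

In the next two lemmas, $G$ is typical, $H$ is any monotone modification of $G$, $n$ is large, and $0<\gamma_1<\gamma_2<\mathsf{IT}(\theta)$ are fixed.

**Lemma 5.** *After possibly exchanging the names of the communities, the list contains a bisection with $O(n^{1-\gamma_2}\log^5n)$ errors.*

**Lemma 6.** *Let $\tau$ be a bisection with $O(n^{1-\gamma_2}\log^5n)$ errors. Let $\tau'\ne\tau$ be a bisection whose distance from $\tau$ lies in $[n^{1-\gamma_1},2\delta n]$. Then the left side of (6) is at least a positive constant.*

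*Proof of Theorem 2.* Choose $\gamma<\gamma_1<\gamma_2<\mathsf{IT}(\theta)$, and take $\tau$ from Lemma 5. By Lemma 6 its radius is less than $n^{1-\gamma_1}$, so the same holds for the output $\hat\sigma$. Two bisections cannot beat each other. Hence $\hat\sigma$ is within distance $n^{1-\gamma_1}$ of $\tau$, and it has fewer than $n^{1-\gamma}$ errors.

It remains to check the running time. There are polylogarithmically many SDPs, and each $\hat e$ is a maximum flow. The score is evaluated only on $[0,K^2]^2$, and by Lemma 6 an error of $1/K$ is harmless. A table of this accuracy can be computed in time depending only on $K$. Indeed, the proof of Lemma 1 finds $\theta(d)$ by monotone root search and supplies its Jacobian, so finitely many leaves can be integrated to any precision. Take $K\le\log n$ as large as a budget of $n$ steps for the table allows. ∎

### 3.3 Proofs of Helper Lemmas

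*Proof of Lemma 1.* A triple is critical with contact point $(x,y)$ if and only if $b\le x\le a_1$, $b\le y\le a_2$, and
$$I_1(x,y)=1,\qquad I_2(x,y)=1,\qquad\log\frac{a_1}x\log\frac{a_2}y-\log\frac xb\log\frac yb=0.\tag{7}$$
Indeed, given the inequalities, the last equation says that $(x,y)=d(t)$ for some $t\in[0,1]$. The first two then say that $g(t)=1$ and $g'(t)=0$.

By symmetry, assume $x\ge y$. Let $b_0<x$ solve $h(x,b_0)=1$. The second equation requires $b\in[b_0,y]$, and this interval is nonempty because $d\in\Sigma$. For each such $b$, the first two equations determine $a_1\ge x$ and $a_2\ge y$, both continuous and increasing in $b$. The left side of the third equation is therefore strictly increasing in $b$. It is nonpositive at $b=b_0$, where $a_2=y$, and nonnegative at $b=y$. So there is exactly one solution.

If $h(x,y)=1$, then $b_0=y$, and hence $a_2=b$. In general,
$$h(x,a_1)=1-h(y,b)\ge1-h(x,b)=h(y,a_2).$$
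This gives $a_1\ge a_2$, since otherwise $h(y,a_2)>h(y,a_1)\ge h(x,a_1)$.

Locally in $d$, the solution stays in a compact set of positive triples, so uniqueness makes it continuous. The Jacobian determinant of (7) with respect to $(\log a_1,\log b,\log a_2)$ is
$$-(a_1-x)(x-b)\log\frac{a_1}x-(a_1-x)(a_2-y)\log\frac{xy}{b^2}-(a_2-y)(y-b)\log\frac{a_2}y .$$
It is negative because $b<x<a_1$. By the implicit function theorem, $\theta(d)$ agrees locally with a smooth map, including at the boundary of $\Sigma$. ∎

*Proof of Lemma 2.* By Lemma 1, $\nu$ is continuous across the boundary of $\Sigma$ and locally Lipschitz. Its integral curves are therefore unique. Since $\nu\ge0$ and $\nu_1+\nu_2=1$, they are parametrized by $x+y$ and continue forward forever. The field is symmetric under exchanging coordinates, so the diagonal is a leaf and the leaves above it mirror those below.

Below the diagonal we have $\nu_1\le\nu_2$. Follow a curve backward from such a point $(x,y)$. Neither coordinate increases and their difference does not decrease, so the curve ends at some $(x_0,0)$ with $0<x-y\le x_0\le x$. Near any such endpoint $\nu=(0,1)$, so exactly one leaf starts there. If $h(x,y)>1$, the curve is vertical all the way down. This proves that $\Phi$ is well defined, and gives parts 2 and 3.

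Each leaf with $|\Phi|\le s$ meets the segment $x+y=s$ once. Leaves start at the ends of these segments and never cross, so they meet each segment in the order of their $\Phi$-values. Thus $\Phi$ strictly increases in the direction $(1,-1)$. The sets $\{\Phi>c\}$ and $\{\Phi<c\}$ are the two open sides of a leaf, so $\Phi$ is continuous.

Finally, for $r>0$ the leaf through $(x,y)$ meets the segment from $(x,y+r)$ to $(x+r,y)$. Hence $\Phi(x,y+r)\le\Phi(x,y)\le\Phi(x+r,y)$. ∎

*Proof of Lemma 3.* By symmetry, consider a minimizer $d=(x,y)$ of $\Phi$ on $\mathcal C_1(\theta)$. Its leaf contains no point of the open quadrant with $I_1<1$. Otherwise, moving from that point in the direction $(-1,1)$ would lower $\Phi$ inside the cloud.

Along a leaf leaving an axis, $I_1$ initially decreases. So $d$ lies in the open quadrant, $I_1(d)=1$, and the leaf is tangent to the cloud at $d$. With $\nu=\nu(d)$, this means
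$$\nabla I_1(d)=\Big(\log\frac x{a_1},\ \log\frac yb\Big)=r(-\nu_2,\nu_1)$$
for some $r\ne0$. If $r<0$, the direction $(-1,1)$ lowers both $I_1$ and $\Phi$. Hence
$$a_1=xe^{r\nu_2},\qquad b=ye^{-r\nu_1},\qquad r>0.\tag{8}$$

Suppose $d\in\Sigma$, and write $\theta(d)=(a_1',a_2',b')$. The formula for the contact point shows that $(a_1',b')$ also has the form (8), with some $r'>0$. The function
$$r\mapsto h(x,xe^{r\nu_2})+h(y,ye^{-r\nu_1})$$
is strictly increasing for $r>0$, and it equals $1$ at both $r$ and $r'$. So $(a_1,b)=(a_1',b')$. Both triples are critical, so $a_2=a_2'$ as well. Thus $d$ is the contact point of $\theta$.

Suppose $d\notin\Sigma$ and $x>y$. Then (8) gives $b=y<x<a_1$, so $h(x,a_1)=1<h(x,b)$. The first coordinate $x^*\in[b,a_1]$ of the contact point satisfies $h(x^*,a_1)\le1$ and $h(x^*,b)\le1$. These give $x^*\ge x$ and $x^*<x$, a contradiction.

Suppose $d\notin\Sigma$ and $x<y$. Then $b\le a_1=x<y$, so $I_1(d)=h(y,b)\ge h(y,x)>1$, again a contradiction. ∎

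*Proof of Lemma 4.* The degree bound follows from Chernoff's inequality. For the norm we use [13, Theorem 5.2]: if edges are independent with probabilities at most $\Delta/n$, and $\Delta=\Omega(\log n)$, then $\|A-\mathbb EA\|=O(\sqrt\Delta)$ with probability $1-o(1)$.

Chernoff's inequality also gives $\mathbb P(Z=k)\le e^{-h(k,\mathbb EZ)}$ for binomial $Z$. Hence $\mathbb P(d_u=d)=O(n^{-I_i(d)})$ for $u\in C_i$. By Markov's inequality, the probability that more than $n^{1-I_i(d)}\log^{5/2}n$ vertices of $C_i$ have profile $d$ is $O(\log^{-5/2}n)$. The degree bound leaves $O(\log^2n)$ possible profiles. A union bound and a sum over them give (T2). ∎

We record a consequence of (T1). Uniformly over sets $W$ with $|W|\le3\delta n$,
$$\|A\mathbf 1_W\|\le O\big(\sqrt{|W|\log n}\big)+O\big(|W|\log n/\sqrt n\big)=o(\log n)\sqrt{|W|}.\tag{9}$$

*Proof of Lemma 5.* We use the monotonicity argument of [7]. Suppose $\xi$ has the signs of $\sigma$, and $X\succeq0$ has diagonal entries $\xi_u^2$. Then the $(u,v)$ entries of $H-A$ and of $\xi\xi^\top-X$ are each zero or of sign $\sigma_u\sigma_v$. Hence
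$$\langle H-A,\ \xi\xi^\top-X\rangle\ge0.\tag{10}$$

*Initialization.* This step follows the approach of [9]. By (10), the solution $Y$ of (1) satisfies $\langle A,\sigma\sigma^\top-Y\rangle\le1$. Since $Y\mathbf 1=0$, (T1) gives
$$\frac{(a_1+a_2-2b)\log n}{2n}\sum_{u,v}|\sigma_u\sigma_v-Y_{uv}|=\langle\bar A,\sigma\sigma^\top-Y\rangle=O(n\sqrt{\log n}).$$
So $\|Y-\sigma\sigma^\top\|_F^2=O(n^2/\sqrt{\log n})$. By the Davis–Kahan theorem, $\tau_0$ has $O(n/\sqrt{\log n})$ errors up to sign. Name the communities so that this sign is positive.

*A good guess.* Consider two conditions on $(w_+,w_-,\ell)$:

- The function $\Lambda(x,y)=w_+(x-\ell)-w_-(y-\ell)$ is positive on $\{I_1\le\gamma_2\}$ and negative on $\{I_2\le\gamma_2\}$.
- For some $\mu_1,\mu_2>0$, we have $(a_1-\ell)\mu_1^2+2(b-\ell)\mu_1\mu_2+(a_2-\ell)\mu_2^2<0$.

Take $(w_+,w_-)=(\psi_1,\psi_2)$ and $\ell=(a_1-a_2)/(\psi_1-\psi_2)$, with $\ell=a_1$ if $a_1=a_2$. The first condition holds by (2) and (3). The second holds because $\ell\ge\min(a_1,a_2)$ and $\ell>b$: if $a_1\ge a_2$, take $\mu_1/\mu_2$ small. Both conditions are open, so they hold for some fixed positive rational triple. Step 2 tries this triple once $n$ is large. We analyze that run.

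*One update.* Let $B$ consist of the vertices $u\in C_i$ with $I_i(d_u)>\gamma_2$, for $i=1,2$. Suppose the current labeling $\tau$ has error set $E$, with $|E|\le\delta n$. Put
$$\xi_u=w_{\tau(u)}\sigma_u,\qquad M=A-\frac{2\ell\log n}{n}\mathbf J,\qquad D=\operatorname{diag}\big((M\xi)_u/\xi_u\big).$$
As in [6], we use $D$ to control every near-optimal solution $X$. The matrix $\xi\xi^\top$ is feasible for (5), so (10) gives
$$\langle D-M,X\rangle=\langle M,\xi\xi^\top-X\rangle\le1.\tag{11}$$
Also $(M\xi)_u=\Lambda(d_u)\log n+O((A\mathbf 1_E)_u+\delta\log n)$. By the first condition and the degree bound, there is a constant $\kappa>0$ such that
$$D_{uu}\ge2\kappa\log n-O(\log n)\mathbf 1_B(u)-O((A\mathbf 1_E)_u).\tag{12}$$

Write $X_{uv}=\xi_u\xi_v\langle z_u,z_v\rangle$ with unit vectors $z_u$. Let $\bar z$ be their weighted average, with weights $\mu_2|\xi_u|$ on $C_1$ and $\mu_1|\xi_u|$ on $C_2$. Let $F$ be the Gram matrix of the bounded vectors $f_u=\xi_u(z_u-\bar z)$, and let $R=\sum_u\|f_u\|^2$. Since $(D-M)\xi=0$, we may replace $X$ by $F$ on the left of (11).

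By the choice of $\bar z$, there is a vector $\zeta$ with $\sum_{u\in C_i}f_u=\mu_i\zeta$ for both $i$. The second condition then gives $\langle\bar A-\frac{2\ell\log n}n\mathbf J,F\rangle\le0$, and so $\langle M,F\rangle\le O(\sqrt{\log n})R$. Combining this with (11), (12) and Cauchy–Schwarz,
$$\kappa R\log n\le1+O(|B|\log n)+O\big(\|A\mathbf 1_E\|\sqrt R\big).$$
By (9), $R\le o(1)(|E|+1)+O(|B|)$. In particular, $R=o(n)$.

*Rounding.* We have
$$(X\tau)_u=\xi_u\Big\langle z_u,\ (\xi^\top\tau)\bar z+\sum_v\tau_vf_v\Big\rangle .$$
Here $\xi^\top\tau=\Omega(n)$, while the sum has norm at most $\sqrt{nR}=o(n)$. If $\|z_u-\bar z\|\le1/2$, then $\langle z_u,\bar z\rangle\ge1/2$, and $u$ receives the correct label. The new number of errors is thus $O(R)$, which is at most $|E|/2+O(|B|)+1/4$.

The number of errors therefore stays below $\delta n$, and it ends at most $\delta+1/2+O(|B|)$. Being an integer, it is $O(|B|)$. Rebalancing at most doubles it. By (T2), the result has the claimed accuracy and lies within $\delta n$ of $\tau_0$. ∎

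*Proof of Lemma 6.* Let $E$ be the error set of $\tau$. The hypotheses give
$$|E|\le mn^{-\Omega(1)},\qquad n^{1-s}\le m,\qquad s\le\gamma_1+o(1).$$
Removing $E$ from $P,N,S,T$ changes each count $\hat e$ by $O(|E|\log^2n)=o(m)$. The trimmed sets satisfy $P',S'\subseteq C_1$ and $N',T'\subseteq C_2$. All degrees in $G$ are below $K\log n$, so
$$\hat e(S',P')\ge e_G(S',P'),\qquad\hat e(S',N')\le e_G(S',N').$$
By (9), $G$ has $o(m\log n)$ edges from $S'$ to $S\cup T\cup E$. By monotonicity of $\Phi$, it follows that $\Phi(\hat d(S)/s)\ge\Phi(d/s)$ for some point $d$ within $o(1)$ of the average of $d_u$ over $S'$.

By (T2), all but $m/\log n$ vertices of $S'$ satisfy $I_1(d_u)\le s+6\log\log n/\log n$. Profiles are bounded and $I_1$ is convex and continuous, so $I_1(d)\le s+o(1)$. Symmetrically, $\Phi(\hat d(T)/s)\le\Phi(d'/s)$ for a point $d'$ with $I_2(d')\le s+o(1)$.

If the lemma failed along a sequence of instances, we could pass to a subsequence on which $d,d',s$ converge. Let $s\to s_0\le\gamma_1$.

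If $s_0>0$, homogeneity puts the limits of $d/s$ and $d'/s$ in $\mathcal C_1(\theta/s_0)$ and $\mathcal C_2(\theta/s_0)$. Since $\mathsf{IT}(\theta/s_0)>1$, Theorem 1 shows that $\Phi(d/s)-\Phi(d'/s)$ has a positive limit.

If $s_0=0$, then $d\to(a_1,b)$ and $d'\to(b,a_2)$. By symmetry, assume $a_1>b$. Lemma 2(3) gives $\Phi(d/s)=(a_1+o(1))/s$ and $\Phi(d'/s)\le(b+o(1))/s$, so the difference tends to infinity. Both cases contradict the assumed failure. ∎

## 4 Proof of Theorem 3

### 4.1 Proof Overview

Both impossibility proofs use a fixed graph $H_0$ with two different partitions. For each partition, we give an adversary that with probability $1-o(1)$ turns the sample into a copy of $H_0$ with that partition planted. The adversaries make all their choices uniformly at random, so conditionally on success the copy is uniformly relabeled. For each relabeling, an estimator can return at most one of the two partitions. Its two success probabilities therefore sum to at most $1+o(1)$.

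In part (b), the partitions differ by moving three vertices around a cycle of communities. Theorem 1 rules out cycles of length two, but not of length three.

### 4.2 Main Proof

**Lemma 7.** *Suppose a vertex of community $C$ has, in expectation, $(a+o(1))\log n$ neighbors in $C$ and $(b+o(1))\log n$ neighbors in $C'$. Let $x,y>0$ satisfy $h(x,a)+h(y,b)<1$. With probability $1-o(1)$, some vertex of $C$ has exactly $\lfloor x\log n\rfloor$ neighbors in $C$ and $\lfloor y\log n\rfloor+3$ in $C'$.*

Let $\mathcal D$ be the set of pairs $(a_1,a_2)$ that extend to a critical triple with $b<\min(a_1,a_2)$. This $b=b(a_1,a_2)$ is unique. With $(x,y)$ the contact point, set
$$\rho(a_1,a_2)=\frac{(x-b)(a_1-x)}{(y-b)(a_2-y)}=\frac1{\rho(a_2,a_1)}.$$

**Lemma 8.** *The set $\mathcal D$ is open, and $b$, the contact point and $\rho$ are analytic on it. If $\rho(a_1,a_2)\lambda_1>\lambda_2$, then for all small $\varepsilon>0$, the first cloud of $(a_1,a_2)$ and the second cloud of $(a_1e^{\varepsilon\lambda_1},a_2e^{\varepsilon\lambda_2})$ share an interior point.*

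Fix $a>1$. Then $(a,a)\in\mathcal D$, with $b=(\sqrt a-1)^2$. For $a_1,a_2,a_3$ near $a$ and $\eta>0$, define a strongly assortative matrix by
$$Q_{ii}=a_i+\eta,\qquad Q_{ij}=b(a_i,a_j).\tag{13}$$

**Lemma 9.** *If the matrix (13) is known, robust exact recovery is possible.*

*Proof of Theorem 3.* (a) For $x=\sqrt{a_2b}$, we have $h(x,a_2)+h(x,b)=(\sqrt{a_2}-\sqrt b)^2<1$. Take $v\in C_2$ from Lemma 7 with $y=x$. The adversary makes $C_1$ and $C_2\setminus\{v\}$ into cliques, and deletes all crossing edges except $\lfloor x\log n\rfloor$ at $v$. The resulting graph $H_0$ consists of two equal cliques and a vertex with equally many neighbors in each. An automorphism exchanges the two placements of $v$, so this one adversary serves for both partitions.

(b) Read indices modulo $3$. Let $(a_1,a_2,a_3)=(a+2r,a+r,a)$, and define $r^*$ by $\mathsf{IT}(a+2r^*,a,a)=1$.

For $c'\ge c>1$, the value $\mathsf{IT}(c',c,b)$ exceeds $1$ for small $b$. So $(c',c)\in\mathcal D$ exactly when $\mathsf{IT}(c',c,c)<1$. The latter quantity equals $\max_t[tc'+(1-t)c-c'^tc^{1-t}]$, which strictly increases in $c'$ and strictly decreases in $c$. Hence all three pairs lie in $\mathcal D$ for $0\le r<r^*$, and $(a_1,a_2)$ and $(a_2,a_3)$ remain in $\mathcal D$ at $r=r^*$.

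As $r\uparrow r^*$, we have $b(a_1,a_3)\to a_3$. The denominator of $\rho(a_1,a_3)$ tends to zero, while its numerator has a positive limit. Thus the analytic function
$$\Pi(r)=\rho(a_1,a_2)\,\rho(a_2,a_3)\,\rho(a_3,a_1)$$
tends to zero. Since $\Pi(0)=1$, it is nonconstant, and we can fix a small $r>0$ with $\Pi(r)\ne1$.

The three equations $\rho(a_i,a_{i+1})\lambda_i-\lambda_{i+1}=1$ have determinant $\Pi(r)-1$, so they have a solution. Define $Q$ by (13), and define $Q'$ in the same way from $a_i'=a_ie^{\varepsilon\lambda_i}$. Take first $\varepsilon$ and then $\eta$ small. Lemma 8 provides $x_i,y_i>0$ with
$$h(x_i,Q_{ii})+h(y_i,Q_{i,i+1})<1,\qquad h(x_i,Q'_{i,i+1})+h(y_i,Q'_{i+1,i+1})<1.\tag{14}$$

Let $H_0$ consist of three disjoint cliques $U_i$ of size $n/3-1$ and three more vertices $v_i$. Join $v_i$ to $\lfloor x_i\log n\rfloor$ vertices of $U_i$ and $\lfloor y_i\log n\rfloor$ vertices of $U_{i+1}$, keeping these neighborhoods disjoint.

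Under $Q$, Lemma 7 and the first inequality in (14) supply vertices $v_i\in C_i$. With probability $1-O(\log^6n/n)$, no two vertices have three common neighbors. The adversary can then keep $\lfloor y_i\log n\rfloor$ edges from $v_i$ into $C_{i+1}$ that avoid $v_{i+1}$ and its neighbors. It deletes all other crossing edges and completes each $C_i\setminus\{v_i\}$ to a clique. This produces $H_0$ with communities $U_i\cup\{v_i\}$.

Under $Q'$, the second inequality in (14) similarly produces $H_0$ with communities $U_{i+1}\cup\{v_i\}$. So no estimator succeeds under both models. Lemma 9 completes the proof. ∎

### 4.3 Proofs of Helper Lemmas

*Proof of Lemma 7.* As in [1, 10], fix $W\subset C$ of size $\lfloor n/\log^3n\rfloor$. The neighbor counts of its vertices in $C\setminus W$ and $C'$ are independent. By Stirling's formula, each vertex has the required counts with probability $n^{-h(x,a)-h(y,b)+o(1)}$. Some vertex therefore has them with probability $1-o(1)$. The edges inside $W$ are independent of these counts, so the first such vertex has no neighbor in $W$ with probability $1-o(1)$. ∎

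*Proof of Lemma 8.* The equations $g=1$ and $\partial_tg=0$ have Jacobian determinant $\partial_bg\cdot\partial_t^2g\ne0$ in $(b,t)$. This gives openness and analyticity.

Hold the original contact point $(x,y)$ fixed, and differentiate in $\varepsilon$ at $0$. Writing $\omega$ for the derivative of $\log b$,
$$\dot I_1=(a_1-x)\lambda_1-(y-b)\omega,\qquad\dot I_2=(a_2-y)\lambda_2-(x-b)\omega .$$
The derivative of $\mathsf{IT}$ is $t\dot I_1+(1-t)\dot I_2$, and it vanishes. The hypothesis says that $(x-b)\dot I_1-(y-b)\dot I_2>0$. Hence $\dot I_2<0$, and the original contact point is interior to the perturbed second cloud. It is also a limit of interior points of the original first cloud. ∎

*Proof of Lemma 9.* Let $\phi(a_1,a_2)$ be the value of $\Phi$ at the contact point. This function is continuous and antisymmetric. Lemma 8 with $(\lambda_1,\lambda_2)=(1,0)$, together with Lemma 3, shows that it strictly increases in its first argument near $(a,a)$.

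Call a labeling into three equal classes an *explanation* of $H$ if, with respect to that labeling, $H$ is a monotone modification of a typical graph. Here typical means that (T1) holds for $Q$ and (T2) holds for each pair of classes. By the proof of Lemma 4, the planted labeling is an explanation with probability $1-o(1)$. The estimator returns any explanation. It suffices to show that for large $n$, two explanations $\sigma,\tau$, with typical graphs $G,G'$, give the same partition.

Suppose sets $S,T$ lie in one class of $\sigma$ and in two different classes of $\tau$. Then $e_G(S,T)\le e_H(S,T)\le e_{G'}(S,T)$. Strong assortativity and (T1) force $|S||T|=O(n^2/\log n)$. So there is a permutation $\pi$ for which the sets
$$S_{ij}=\{u:\sigma(u)=i,\ \tau(u)=\pi(j)\}$$
with $i\ne j$ have a union $W$ of size $O(n/\log n)$.

Suppose $W\ne\emptyset$. The class sizes are equal, so the numbers $|S_{ij}|$ form a circulation on three nodes. Hence some directed cycle has $|S_{ij}|=\Omega(|W|)$ on each arc $i\to j$.

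For such an arc, consider the average profile in $H$ of $S_{ij}$ toward $(S_{ii},S_{jj})$. By (9), edges of $G$ or $G'$ into $W$ contribute $o(1)$ to averages over $S_{ij}$. Monotonicity, (T2), convexity of the clouds, and the strict form of (4) now bound the score of this profile on both sides. From $\sigma$, it exceeds $\phi(a_i,a_j)$. From $\tau$, it is below $\phi(a_{\pi(i)},a_{\pi(j)})$. Thus
$$\phi(a_i,a_j)<\phi(a_{\pi(i)},a_{\pi(j)})\quad\text{on every arc of the cycle.}$$

If the cycle has length two, or has length three and $\pi$ is even, the two sides have equal sums around the cycle. This is a contradiction. Otherwise, write the cycle as $i\to j\to k\to i$, with $\pi$ exchanging $i$ and $j$. The first arc gives $a_i<a_j$ and the second gives $a_j<a_i$. Hence $W=\emptyset$. ∎

## 5 Discussion

Theorem 1 shows that sym-SDP fails in [8] because its score is linear, and that its lack of parameters is no obstacle. A line that separates two critical clouds must be their common tangent, whose slope varies with $\theta$. A curved family can take the correct slope at every contact point simultaneously. For $x\ge y$, the proof of Lemma 2 gives
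$$x-y\le\Phi(x,y)\le x .$$
So $\Phi$ lies between the score of minimum bisection and the score of densest subgraph, the two problems treated in [10].

We do not know a closed form for $\Phi$, but a heuristic calculation describes it for large $b$. The clouds are then nearly discs of radius $\sqrt{2b}$, and their common tangent runs for that same length from the contact point to the diagonal. This is the defining property of a tractrix, so the leaves should approach tractrices with the diagonal as asymptote.

Our algorithm solves many SDPs and makes a nonlinear choice among the results. It therefore does not settle the conjecture of [8], which concerns recovery by a single SDP.

Finally, the obstruction in Theorem 3(a) requires the two communities to be interchangeable after a few vertices move. This cannot happen when their sizes are far apart, which suggests the following.

**Conjecture 1.** *Theorem 2 holds, with the corresponding Chernoff–Hellinger divergence, for two communities whose exact sizes are known and whose size ratio tends to a positive constant other than one.*

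## References

[1] E. Abbe, A. S. Bandeira, and G. Hall, "Exact recovery in the stochastic block model," *IEEE Trans. Inf. Theory*, 2016.

[2] E. Abbe and C. Sandon, "Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery," *FOCS*, 2015.

[3] E. Abbe and C. Sandon, "Recovering communities in the general stochastic block model without knowing the parameters," *NeurIPS*, 2015.

[4] L. Birgé, "Model selection via testing: An alternative to (penalized) maximum likelihood estimators," *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

[5] S. Dhara, J. Gaudio, E. Mossel, and C. Sandon, "The power of two matrices in spectral algorithms for community recovery," *IEEE Trans. Inf. Theory*, 2024.

[6] Y. Fei and Y. Chen, "Achieving the Bayes error rate in synchronization and block models by SDP, robustly," *IEEE Trans. Inf. Theory*, 2020.

[7] U. Feige and J. Kilian, "Heuristics for semirandom graph problems," *J. Comput. Syst. Sci.*, 2001.

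[8] J. Gaudio and P. Prongpaophan, "Semidefinite programming for the asymmetric stochastic block model," arXiv:2506.18754, 2025.

[9] O. Guédon and R. Vershynin, "Community detection in sparse networks via Grothendieck's inequality," *Probab. Theory Relat. Fields*, 2016.

[10] B. Hajek, Y. Wu, and J. Xu, "Achieving exact cluster recovery threshold via semidefinite programming," *IEEE Trans. Inf. Theory*, 2016.

[11] P. W. Holland, K. B. Laskey, and S. Leinhardt, "Stochastic blockmodels: First steps," *Social Networks*, 1983.

[12] S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, and D. Steurer, "Optimal robust community detection," arXiv:2611.25157, 2026.

[13] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Ann. Statist.*, 2015.

[14] A. Liu and A. Moitra, "Minimax rates for robust community detection," *FOCS*, 2022.

[15] A. Moitra, A. Perry, and A. S. Wein, "How robust are reconstruction thresholds for community detection?" *STOC*, 2016.

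[16] E. Mossel, J. Neeman, and A. Sly, "Consistency thresholds for the planted bisection model," *STOC*, 2015.

[17] A. Perry and A. S. Wein, "A semidefinite program for unbalanced multisection in the stochastic block model," arXiv:1507.05605, 2015.

[18] S.-Y. Yun and A. Proutière, "Optimal cluster recovery in the labeled stochastic block model," *NeurIPS*, 2016.
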